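# Ill-conditioning and the limits of the bootstrap for Bures–Wasserstein barycenters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiplier bootstrap approximates the law of the error of an empirical Bures–Wasserstein barycenter at a nearly root-$n$ rate, with a constant that depends on the data distribution. We ask how small this constant can be made. Consider $d\times d$ data with spectra in $[1,K]$ whose standardized transport maps are bounded by a constant $L\ge3\sqrt d$. For fixed $d$ and $L$, and weights with three moments, the expected Kolmogorov error of the bootstrap is $O(K^{3/4-\varepsilon_d}/\sqrt n)$. For $d\ge10$ and large $n$ and $K$, every estimator of this law has worst-case error at least of order $\min\{1,K^{3/4-\varepsilon_d'}/\sqrt n\}$. Both $\varepsilon_d$ and $\varepsilon'_d$ are positive and exponentially small in $d$. Thus the exponent of $K$ in the critical sample size tends to $3/2$ as $d$ grows, but never reaches it.

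*Keywords:* Bures–Wasserstein barycenter, multiplier bootstrap, condition number, minimax lower bound.

## 1. Introduction

Denote by $\mathbb H(d)$ the Hermitian $d\times d$ matrices, with $\langle X,Y\rangle=\operatorname{tr}XY$, and by $\mathbb H_{++}(d)$ the positive definite ones. The Bures–Wasserstein distance and the optimal map from $Q$ to $S$ are [Bhatia et al., 2019]
$$
d_{\rm B}^2(Q,S)=\operatorname{tr}Q+\operatorname{tr}S-2\operatorname{tr}(S^{1/2}QS^{1/2})^{1/2},\qquad T_Q^S=S^{1/2}(S^{1/2}QS^{1/2})^{-1/2}S^{1/2}.
$$

Let $S_1,\dots,S_n$ be independent draws from a compactly supported law $P$ on $\mathbb H_{++}(d)$. Independently, let $u_1,\dots,u_n\ge0$ be i.i.d. weights with
$$
\mathbb Eu_i=\operatorname{Var}u_i=1,\qquad \mathbb Eu_i^3<\infty. \tag{U}
$$
The barycenters $Q_*$, $Q_n$ and $Q_u$ minimize, respectively,
$$
\mathbb E\,d_{\rm B}^2(Q,S_1),\qquad \sum_i d_{\rm B}^2(Q,S_i),\qquad \sum_iu_i\,d_{\rm B}^2(Q,S_i).
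$$
If all weights vanish, we put $Q_u=Q_n$. The gradient of $d^2_{\rm B}(\cdot,S)$ at $Q$ is $I-T_Q^S$. Each barycenter is the unique positive definite zero of the corresponding averaged gradient [Agueh and Carlier, 2011; Kroshnin et al., 2021a, Theorem 2.1].

Let $\rho$ be either $d_{\rm B}$ or the Frobenius distance. The object to be estimated and its bootstrap estimator are
$$
\Phi_P(z)=\mathbb P\{\rho(Q_n,Q_*)\le z\},\qquad \hat\Phi_u(z)=\mathbb P\{\rho(Q_u,Q_n)\le z\mid S_1,\dots,S_n\}.
$$

### 1.1. Motivation and earlier work

Kroshnin, Spokoiny and Suvorikova [2021b] proved that $\|\hat\Phi_u-\Phi_P\|_\infty\le C_P\sqrt{({\rm s}+\ln n)/n}$ with probability at least $1-7e^{-\rm s}$. This holds for sub-exponential data, sub-Gaussian weights and large $n$. The constant $C_P$ grows with the condition numbers of $Q_*$ and of the Hessian $\boldsymbol F$ of the risk. Conditioning matters in their graph model, where the data are regularized inverse Laplacians and become ill-conditioned as the regularization is reduced.

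Suppose the spectra of the data lie in $[1,K]$. The two condition numbers can then be as large as $K$ and $K^{3/2}$, and the relative error of $Q_n$ can be nearly $\sqrt{K/n}$. With these values, the linearization bounds of that paper (its Lemmas 2.3 and 2.4) already cost $K^{5/4}/\sqrt n$ for the Frobenius norm and $K^{7/4}/\sqrt n$ for $d_{\rm B}$. The revised version of the paper also carries such spectral factors. Our goal is to find out what power of $K$ is unavoidable.

The role of $K$ is better understood in computation; see Bhatia et al. [2018], Chewi et al. [2020], Altschuler et al. [2021] and Afham [2026]. On the statistical side, Le Gouic et al. [2023] give dimension-free rates for $K$ close to one. Kroshnin et al. [2021a] and Santoro and Panaretos [2023] study central limit theorems for a fixed $P$.

The closest negative results concern general Fréchet means. Eltzner and Huckemann [2019] exhibit slow rates caused by a degenerate Hessian. Hundrieser et al. [2024] show that a mean cannot be estimated uniformly near a law with several means. We know of no earlier lower bound that quantifies the effect of $K$ on estimating $\Phi_P$.

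### 1.2. Contribution

Put $T_i=T_{Q_*}^{S_i}-I$, $\boldsymbol\Sigma=\mathbb E\,T_i\otimes T_i$ and $\zeta_i=\boldsymbol\Sigma^{-1/2}T_i$, with the inverse taken on the range of $\boldsymbol\Sigma$. Let $\mathcal P(d,K,L)$ consist of the laws for which, almost surely,
$$
I\preccurlyeq S_i\preccurlyeq KI,\qquad \|\zeta_i\|_F\le L .
$$
The second condition excludes failures of the central limit theorem caused by rare observations. It holds whenever $P$ is discrete and all its atoms have mass at least $L^{-2}$.

**Theorem 1.1 (Accuracy of the bootstrap).** *Let $\varepsilon_d=10^{-d-1}$ and assume* (U). *For both choices of $\rho$, all $n,K\ge1$ and all $P\in\mathcal P(d,K,L)$,*
$$
\mathbb E\|\hat\Phi_u-\Phi_P\|_\infty\le \mathtt C\,\frac{K^{3/4-\varepsilon_d}}{\sqrt n},
$$
*where $\mathtt C$ depends only on $d$, $L$ and $\mathbb Eu_1^3$.*

Let $\varphi_1=\varphi_2=1$, $\varphi_{j+1}=\varphi_j+\varphi_{j-1}$ be the Fibonacci numbers.

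**Theorem 1.2 (Lower bound for all procedures).** *Let $m\ge3$, $d\ge3m+1$ and $L\ge3\sqrt d$. There are $\mathtt c,n_0>0$, depending only on $m$, with the following property. For both choices of $\rho$, all $n,K\ge n_0$ and every estimator $\hat\Phi$ based on $S_1,\dots,S_n$,*
$$
\sup_{P\in\mathcal P(d,K,L)}\mathbb E\|\hat\Phi-\Phi_P\|_\infty\ge \mathtt c\,\min\Big\{1,\ \frac{K^{3/4-1/(2\varphi_m)}}{\sqrt n}\Big\}.
$$
*The bound already holds for laws supported on $6m+5$ known real matrices.*

Fix $d\ge10$, $L\ge3\sqrt d$ and the law of the weights. Let $\theta_d$ be the infimum of the exponents $\theta$ for which the expected bootstrap error is $O(K^\theta/\sqrt n)$, uniformly in $n$, $K$ and $P\in\mathcal P(d,K,L)$. The two theorems give
$$
10^{-d-1}\ \le\ \frac34-\theta_d\ \le\ \varepsilon_d'\stackrel{\rm def}{=}\frac1{2\varphi_{\lfloor (d-1)/3\rfloor}} .
$$
The same bounds hold for the best possible estimator. Hence $3/4$ is the smallest exponent valid in every dimension, and $3/2$ is the corresponding exponent for the sample size. By comparison, $n\gg K$ already makes $Q_n$ consistent in relative operator norm on this class (Lemma 2.4 and Section 3.2).

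Theorem 1.1 has no logarithmic factor. However, it is a bound in expectation, and its boundedness assumptions on $P$ are stronger than the tail assumption of Kroshnin et al. [2021b]. We do not track the dependence of the constants on $d$, and we do not determine $\theta_d$ exactly.

### 1.3. The proofs in outline

Call the norm defined by the Hessian of the risk the *energy*. Changing the masses of the atoms by $\delta$ can move the barycenter by $K^{1/2}\delta$ in energy. If this motion reaches the smallest eigenvalues of $Q_*$, it creates a quadratic term of energy $K\delta^2$. There can also be a flat direction, in which the Bures–Wasserstein length exceeds the energy by a factor $K^{1/4}$. Our example sends the quadratic term into this direction and keeps the linear term out of it.

| | Linear term | Quadratic term |
|---|---|---|
| Energy | $K^{1/2}\delta$ | $K\delta^2$ |
| Bures–Wasserstein length | $K^{1/2}\delta$ | $K^{5/4}\delta^2$ |

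*Table 1. Orders of magnitude in the example, up to a factor $K^{\varepsilon_d'}$. Sampling corresponds to $\delta=n^{-1/2}$.*

The difficulty is to pass energy between very different eigenvalues while keeping $S_i\succcurlyeq I$. We can link three scales $\omega\ge\omega'\ge\omega''$ when $\omega\le\omega'\omega''$, which explains the Fibonacci numbers. Conversely, $d$ eigenvalues always leave a large multiplicative gap somewhere in $[1,K]$, and the gap weakens the quadratic term. This is the source of $\varepsilon_d$.

Several ideas are borrowed. The real-world and bootstrap-world scheme and the operator $\boldsymbol\xi$ below come from Kroshnin et al. [2021b]. Localization in the Hessian norm is a self-concordance argument; compare Ostrovskii and Bach [2021]. Lemma 3.1 is in the spirit of Chen and Shao [2007]. Bootstrap failure under a dominant quadratic term goes back to Babu [1984], and lower bounds for estimating a sampling law appear in Leeb and Pötscher [2006]. The chain of scales resembles the examples of Sturm [2000] for linear matrix inequalities.

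**Notation.** The symbols $\mathtt c,\mathtt C,\lesssim,\asymp$ involve positive constants. In Sections 2–3 and Appendix A they depend only on $d,L,\mathbb Eu_1^3$. In Sections 4–5 and Appendix B they depend only on $m$. We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for a Euclidean norm.

## 2. On the local geometry of the barycenter

**Relative coordinates.** For $X\succ-I$ put $Q(X)=Q_*^{1/2}(I+X)Q_*^{1/2}$. To an observation $S$ attach $R=(Q_*^{1/2}SQ_*^{1/2})^{1/2}$. Then $R_i-Q_*=Q_*^{1/2}T_iQ_*^{1/2}$ and $\mathbb ER_i=Q_*$.

Let $d\mu=dt/(\pi\sqrt t)$ on $(0,\infty)$ and $N=(I+tR^{-2})^{-1}\preccurlyeq I$. From $x^{-1/2}=\int(x+t)^{-1}d\mu$ we get $T_Q^S=\int(Q+tS^{-1})^{-1}d\mu$. Therefore
$$
R(X)\stackrel{\rm def}{=}Q_*^{1/2}T^S_{Q(X)}Q_*^{1/2}=\int(N^{-1}+X)^{-1}d\mu=R+\sum_{k\ge1}(-1)^k\int(NX)^kN\,d\mu, \tag{2.1}
$$
where the series converges for $\|X\|<1$. Define
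$$
\boldsymbol\xi_RX=\int NXN\,d\mu,\qquad [X]_R^2=\langle X,\boldsymbol\xi_RX\rangle,\qquad \tau_R(V,X,Y)=\int\operatorname{tr}(NVNXNY)\,d\mu .
$$
In a basis in which $R=\operatorname{diag}(r_a)$, integration gives
$$
(\boldsymbol\xi_RX)_{ab}=h(r_a,r_b)X_{ab},\qquad \tau_R(V,X,Y)=\sum_{a,b,c}g(r_a,r_b,r_c)V_{ab}X_{bc}Y_{ca}, \tag{2.2}
$$
$$
h(r,s)=\frac{rs}{r+s},\qquad g(r,s,t)=\frac{rst\,(r+s+t)}{(r+s)(s+t)(t+r)} .
$$
Minimizing entry by entry in the same basis shows that
$$
[X]_R^2=2\min\{\operatorname{tr}G^*RG:\ G+G^*=X\}. \tag{2.3}
$$
So $[X]_R^2$ is monotone, concave and homogeneous in $R$. Hölder's inequality for the matrices $N^{1/2}X_lN^{1/2}$ gives, for any $i\ne j$,
$$
\Big|\int\operatorname{tr}(NX_0NX_1\cdots NX_k)\,d\mu\Big|\le[X_i]_R[X_j]_R\prod_{l\ne i,j}\|X_l\|. \tag{2.4}
$$

Put $\boldsymbol\xi=\mathbb E\boldsymbol\xi_{R_i}$, and define the *energy* $[X]=\langle X,\boldsymbol\xi X\rangle^{1/2}$. The two distances correspond to the norms
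$$
p_{\rm B}(X)=[X]_{Q_*}/\sqrt2,\qquad p_{\rm F}(X)=\|Q_*^{1/2}XQ_*^{1/2}\|_F .
$$
By concavity, $[X]\le\sqrt2\,p_{\rm B}(X)$.

The first lemma is a variant of Lemma 2.1 of Kroshnin et al. [2021b]. Lemmas 2.1–2.3 are proved in Appendix A.

**Lemma 2.1 (Distances and norms).** *If $\|X\|,\|Y\|\le q<1$, then*
$$
(1-q)\,p_\rho(X-Y)\le\rho(Q(X),Q(Y))\le(1-q)^{-1}p_\rho(X-Y).
$$

**Natural scales.** For the rest of Sections 2 and 3, let $P\in\mathcal P(d,K,L)$. We exclude the trivial case of a point mass. Operator monotonicity gives $Q_*^{1/2}\preccurlyeq R_i\preccurlyeq\sqrt KQ_*^{1/2}$, and averaging gives $I\preccurlyeq Q_*\preccurlyeq KI$. Hence
$$
I\preccurlyeq Q_*^{1/2}\preccurlyeq R_i\preccurlyeq KI,\qquad \|X\|_F\le\sqrt2\,[X],\qquad 2p_{\rm B}\le p_{\rm F}\le2\sqrt K\,p_{\rm B}. \tag{2.5}
$$

Identify the range of $\boldsymbol\Sigma$ with $\mathbb R^r$, so that $\zeta_i$ has identity covariance. Write $\boldsymbol\xi^{-1}(R_i-Q_*)=\boldsymbol J\zeta_i$, where $\boldsymbol J:\mathbb R^r\to\mathbb H(d)$ is linear and injective. Set
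$$
\sigma^2=\mathbb E[\boldsymbol J\zeta_i]^2,\qquad D=1+\sigma,\qquad \ell_\rho^2=\mathbb E\,p_\rho(\boldsymbol J\zeta_i)^2 .
$$
Then $[\boldsymbol Jx]\le\sigma|x|$ and $p_\rho(\boldsymbol Jx)\le\ell_\rho|x|$.

**Lemma 2.2 (Comparison of scales).**

1. *$\|T_i\|\le2L^2$, and hence $R_i\preccurlyeq\mathtt CQ_*$, almost surely.*
2. *$D\lesssim\sqrt K$.*
3. *$p_{\rm B}(X)\le\sqrt D\,[X]$.*
4. *$p_\rho(X)/\ell_\rho\lesssim\sqrt K\,p_{\rm B}(X)/(\sigma D)$.*

**A spectral gap.** The $d+1$ intervals $(\lambda,\lambda^{10})$ with $\lambda=K^{10^{-j}}$, $1\le j\le d+1$, are disjoint. One of them contains no eigenvalue of $Q_*$. Fix it, so that $K^{\varepsilon_d}\le\lambda\le K^{1/10}$. Let $\Pi$ be the spectral projector of $Q_*$ for $[1,\lambda]$, and put
$$
s(X)=\|\Pi(\boldsymbol\xi X)\Pi\|_F+\lambda^{-1}[X].
$$

**Lemma 2.3 (The cubic form across a gap).** *Almost surely, for $R=R_i$ and all $V,X\in\mathbb H(d)$,*
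$$
|\tau_R(V,X,X)|\lesssim s(X)[X]_R[V]_R+s(V)[X]_R^2 .
$$

**Weighted barycenters.** Given $w_1,\dots,w_n\ge0$, put $\bar\zeta_w=\frac1n\sum_iw_i\zeta_i$ and $\boldsymbol\xi_w=\frac1n\sum_iw_i\boldsymbol\xi_{R_i}$. Let $\delta$ satisfy
$$
|\bar\zeta_w|\le\delta,\qquad\|\boldsymbol\xi^{-1/2}\boldsymbol\xi_w\boldsymbol\xi^{-1/2}-\boldsymbol I\|\le\sqrt D\,\delta. \tag{2.6}
$$
The weighted barycenter $Q(X_w)$ is determined by
$$
\sum_iw_i\big(R_i(X_w)-Q_*\big)=0. \tag{2.7}
$$

**Lemma 2.4 (Localization).** *If $\sqrt K\delta\le\mathtt c$, then $\frac12\boldsymbol\xi\preccurlyeq\boldsymbol\xi_w\preccurlyeq2\boldsymbol\xi$, $[X_w]\le4\sigma\delta$ and $\|X_w\|\lesssim\sigma\delta\lesssim\sqrt K\delta$.*

*Proof.* The first claim follows from (2.6) and Lemma 2.2(2). Write $X=X_w$ and $\tilde X=N^{1/2}XN^{1/2}\succ-I$. By (2.1),
$$
\langle X,R-R(X)\rangle=\int\operatorname{tr}\tilde X^2(I+\tilde X)^{-1}d\mu\ge\frac{[X]_R^2}{1+\|X\|}.
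$$
By (2.7), the weighted average of the left side equals $\langle X,\boldsymbol\xi\boldsymbol J\bar\zeta_w\rangle\le\sigma\delta[X]$. Thus $[X]\le2\sigma\delta(1+\sqrt2[X])$. Since $\sigma\delta$ is small, the other claims follow. ∎

From now on, $A=K^{3/4-\varepsilon_d}$.

**Proposition 2.5 (Linearization).** *If $A\delta\le\mathtt c$, then $p_\rho(X_w-\boldsymbol J\bar\zeta_w)\lesssim\ell_\rho A\delta^2$.*

*Proof.* Write $X=X_w$ and $E=X-\boldsymbol J\bar\zeta_w$. By Lemma 2.4, $\|X\|\le1/2$. Insert (2.1) into (2.7), and bound the terms with $k\ge3$ by (2.4) and Cauchy–Schwarz. For every $V$ this gives
$$
|\langle V,\boldsymbol\xi E\rangle|\lesssim\big(\sqrt D\,\delta+\|X\|^2\big)[V][X]+\frac1n\sum_iw_i|\tau_{R_i}(V,X,X)|. \tag{2.8}
$$
Taking $V=E$ and using (2.4) once more yields the rough bound $[E]\lesssim\sigma D\delta^2$.

Every $U=\Pi U\Pi$ satisfies $[U]\le\sqrt2p_{\rm B}(U)\le\sqrt\lambda\|U\|_F$. Hence $s(E)\lesssim\sqrt\lambda[E]$. Moreover, $\boldsymbol\xi\boldsymbol J\bar\zeta_w=Q_*^{1/2}(\boldsymbol\Sigma^{1/2}\bar\zeta_w)Q_*^{1/2}$, and $\|\boldsymbol\Sigma\|\lesssim1$ by Lemma 2.2(1). Therefore
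$$
s(X)\le s(\boldsymbol J\bar\zeta_w)+s(E)\lesssim\big(\lambda+D/\lambda+\sqrt\lambda D^2\delta\big)\delta .
$$

By duality, choose $V$ with $\langle V,\boldsymbol\xi E\rangle=p_{\rm B}(E)$ and $\langle V,\boldsymbol\xi Y\rangle\le p_{\rm B}(Y)$ for all $Y$. Testing with $Y=V$ and with $Y=\Pi Y\Pi$ gives
$$
[V]\le\sqrt D,\qquad s(V)\le\sqrt\lambda+\sqrt D/\lambda .
$$
Now (2.8) and Lemma 2.3 yield
$$
p_{\rm B}(E)\lesssim\sigma D\delta^2\big(\lambda+\sqrt D/\lambda+\sqrt\lambda D^{3/2}\delta\big).
$$
By Lemma 2.2(2) and (4),
$$
p_\rho(E)\lesssim\ell_\rho\delta^2\big(K^{3/5}+A+K^{13/10}\delta\big).
$$
It remains to note that $K^{3/5}\le A$ and $K^{13/10}\le A^2$. ∎

## 3. Gaussian approximation

### 3.1. The key lemma

We use the theorem of Bentkus [2005] in the following form. Let $x_i$ be independent centred vectors in $\mathbb R^r$ whose sum has identity covariance. On convex sets, the law of the sum differs from $\mathcal N(0,I)$ by at most $\mathtt Cr^{1/4}\sum_i\mathbb E|x_i|^3$. Below, $Z\sim\mathcal N(0,I)$.

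**Lemma 3.1 (Quadratic perturbations).** *Let $y_1,\dots,y_n$ be independent centred vectors in $\mathbb R^r\times\mathbb R^{r'}$ with first components $x_i$. Put $U=\sum_iy_i$, $W=\sum_ix_i$ and $\gamma=\sum_i\mathbb E|x_i|^3$. Suppose that the indices split into two groups, over each of which the sum of the $x_i$ has covariance between $I/4$ and $I$.*

*Let $\nu$ be a norm on $\mathbb R^r$ with $\max_{|x|=1}\nu(x)\ge1$. Let $Y$ satisfy $|Y-\nu(W)|\le\alpha_0+\alpha|U|^2$ outside an event of probability $\beta$, where $\alpha_0,\alpha\ge0$. Then*
$$
\sup_z|\mathbb P\{Y\le z\}-\mathbb P\{\nu(Z)\le z\}|\le\mathtt C_r\big(\beta+\gamma+\|\operatorname{Cov}W-I\|+\alpha_0+\alpha+\alpha\,\mathbb E|U|^3\big).
$$

*Proof.* Let $\phi$ be the density of $Z$, and fix $v\in\mathbb R^r$. The distribution function of $\nu(v+Z)$ is $H(z)=z^r\int_{\nu(x)\le1}\phi(zx-v)\,dx$. Differentiating,
$$
zH'(z)=\int_{\nu(x)\le z}\big(r-\langle x,x-v\rangle\big)\phi(x-v)\,dx\le\int_{\nu(x)\le z}\big(r+|v|\,|x-v|\big)\phi(x-v)\,dx .
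$$
The domain of integration lies in a slab of width $2z$. Hence $H'\le\mathtt C_r(1+|v|)$. By a linear change of variables, the same bound holds for Gaussian vectors with covariance between $I/4$ and $I$.

Let $U_j$ and $W_j$ be the sums over group $j$. Outside the exceptional event, $\{Y\le z\}$ and $\{\nu(W)\le z\}$ can differ only if
$$
|\nu(W_1+W_2)-z|\le\alpha_0+4\alpha|U_j|^2\qquad\text{for }j=1\text{ or }j=2 .
$$
Condition on group $j$. The displayed event says that the other partial sum lies in a difference of two convex sets. By Bentkus's theorem and the density bound, its probability is at most
$$
\mathtt C_r\gamma+\mathtt C_r\,\mathbb E(1+|W_j|)(\alpha_0+\alpha|U_j|^2).
$$
Here $\mathbb E|W_j|\le\sqrt r$, $|W_j|\le|U_j|$, and $\mathbb E|U_j|^3\le\mathbb E|U|^3$ by Jensen's inequality.

Finally, Bentkus's theorem replaces $W$ by a Gaussian vector with the same covariance. By Pinsker's inequality, that vector is within $\mathtt C_r\|\operatorname{Cov}W-I\|$ of $Z$ in total variation. ∎

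### 3.2. The real world

We now prove Theorem 1.1. Put $\alpha=A/\sqrt n$. We may assume $\alpha\le1/2$, since otherwise the claim is trivial. Define
$$
\eta_i=D^{-1/2}\boldsymbol\xi^{-1/2}\boldsymbol\xi_{R_i}\boldsymbol\xi^{-1/2},\qquad y_i=(\zeta_i,\eta_i),
$$
where operators carry the Hilbert–Schmidt norm. The operator $\eta_i$ is positive, $\mathbb E\operatorname{tr}\eta_i=d^2/\sqrt D$, and $\|\eta_i\|\lesssim\sqrt D$ by Lemma 2.2(1) and (3). Hence $\mathbb E|y_i|^2\lesssim1$ and $\mathbb E|y_i|^3\lesssim\sqrt D\lesssim\sqrt n$. Set
$$
U=\frac1{\sqrt n}\sum_i(y_i-\mathbb Ey_i),\qquad U'=\frac1{\sqrt n}\sum_i(u_i-1)y_i,
$$
with first components $W$ and $W'$. Rosenthal's inequality gives $\mathbb E|U|^3+\mathbb E|U'|^3\lesssim1$.

The norm $\nu(x)=d\,p_\rho(\boldsymbol Jx)/\ell_\rho$ meets the condition of Lemma 3.1, because $r\le d^2$. Put
$$
Y_n=d\sqrt n\,\rho(Q_n,Q_*)/\ell_\rho,\qquad Y_u=d\sqrt n\,\rho(Q_u,Q_n)/\ell_\rho .
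$$
The weights $w_i=1$ satisfy (2.6) with $\delta=|U|/\sqrt n$. On the event $\{\alpha|U|\le\mathtt c\}$, Proposition 2.5 and Lemmas 2.1 and 2.4 give
$$
|Y_n-\nu(W)|\lesssim\alpha|U|^2 .
$$
The complementary event has probability $O(\alpha)$. Lemma 3.1, with groups of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, yields
$$
\sup_z|\mathbb P\{Y_n\le z\}-\mathbb P\{\nu(Z)\le z\}|\lesssim\alpha. \tag{3.1}
$$

### 3.3. The bootstrap world

Both $w_i=1$ and $w_i=u_i$ satisfy (2.6) with $\delta=(|U|+|U'|)/\sqrt n$. Their linear terms differ by $\boldsymbol JW'/\sqrt n$. Thus, on $\{\alpha(|U|+|U'|)\le\mathtt c\}$,
$$
|Y_u-\nu(W')|\lesssim\alpha|U|^2+\alpha|U'|^2 .
$$

Condition on the sample. The covariance of each partial sum of $W'$ is $\frac1n\sum\zeta_i\otimes\zeta_i$, taken over the group. Its expected deviation from its mean is $O(n^{-1/2})$. So the covariance condition of Lemma 3.1 holds outside a set of samples of probability $O(n^{-1/2})$.

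Apply the lemma conditionally, with $\alpha_0=\mathtt C\alpha|U|^2$ and $\gamma\lesssim n^{-1/2}$. Every term of the resulting bound has expectation $O(\alpha)$. Hence
$$
\mathbb E\sup_z\big|\mathbb P\{Y_u\le z\mid S_1,\dots,S_n\}-\mathbb P\{\nu(Z)\le z\}\big|\lesssim\alpha .
$$
Together with (3.1), this proves Theorem 1.1. ∎

## 4. An ill-conditioned example

Fix $m\ge3$. In this section $\lambda$ is a large free parameter, and
$$
\Lambda=\lambda^{\varphi_m},\qquad M=\Lambda^{3/4}\lambda^{-1/2}=\Lambda^{3/4-1/(2\varphi_m)} .
$$

**Coordinates.** Take three paths with consecutive vertices $(k,1),\dots,(k,m+1)$, for $k=1,2,3$. Extend the third path by a vertex $o=(3,m+2)$, and write $o'=(3,m+1)$. Identify $(k,1)$ with $(k+1,2)$, reading $k$ modulo $3$. The resulting $3m+1$ vertices index the coordinates.

The first edges $t_k=\{(k,1),(k,2)\}$ form a triangle. Let $f_k$ be the last edge of path $k$, so that $f_3=\{o,o'\}$. Assign the levels
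$$
\omega_{(k,j)}=\lambda^{\varphi_j}\quad(j\le m),\qquad\omega_{(k,m+1)}=\Lambda,\qquad\omega_o=\sqrt\Lambda .
$$
All levels are at least $\lambda$. Put $\Omega=\operatorname{diag}(\omega_a)$. For a pair $e=\{a,b\}$, let $\omega_e=\min(\omega_a,\omega_b)$, and let $E_e$ be the matrix with ones at $(a,b)$ and $(b,a)$ and zeros elsewhere.

**Atoms.** We define $\bar m=6m+5$ positive definite matrices $R_i$. Entries that are not mentioned are those of $\Omega$.

- *Couplers.* Take any of the $3m-2$ triples of consecutive vertices of a path. Name it $a,b,a'$, with $b$ in the middle and $\omega_a\ge\omega_b\ge\omega_{a'}$. The choice of levels ensures that $a\ne o$ and
$$
\omega_a\le\omega_b\,\omega_{a'}. \tag{4.1}
$$
Include two matrices $R^\pm$, with $R^+_{bb}=2\omega_b$ and $R^-_{bb}=\omega_b$, whose blocks on $(a,a')$ are
$$
B^\pm=\begin{pmatrix}2\omega_b&\pm\sqrt{\omega_b\omega_{a'}}\\ \pm\sqrt{\omega_b\omega_{a'}}&2\omega_{a'}\end{pmatrix}.
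$$
- *Sources.* For $k=1,2$, include $\Omega\pm\frac\Lambda2E_{f_k}$.
- *Swap.* Include $\Omega$ with its entries at $o$ and $o'$ exchanged.
- *Parity atoms.* Let each of the three diagonal entries on the triangle be $\lambda$ or $2\lambda$. In the *even version*, include the four choices with an even number of entries $2\lambda$. In the *odd version*, include the other four.

Set
$$
Q_*=\frac1{\bar m}\sum_iR_i,\qquad S^{(i)}=Q_*^{-1/2}R_i^2Q_*^{-1/2}.
$$
Since $(Q_*^{1/2}S^{(i)}Q_*^{1/2})^{1/2}=R_i$, the matrix $Q_*$ is the barycenter of the uniform law on the $S^{(i)}$. It is diagonal, with entries $q_a\asymp\omega_a$ for $a\ne o$ and $q_o\asymp\Lambda$. Formulas (2.1)–(2.4) and Lemma 2.1 apply to this law.

On any two vertices, the parity atoms of the two versions take the same values with the same multiplicities. By (2.2), the versions therefore share $Q_*$ and $\boldsymbol\xi$. Their cubic forms $\tau=\frac1{\bar m}\sum_i\tau_{R_i}$ differ.

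**Lemma 4.1 (Transmission along a path).** *The matrix $X^k=\boldsymbol\xi^{-1}E_{f_k}$ is a linear combination of the $E_e$ with $e$ an edge of path $k$. Its coefficient at $t_k$ satisfies*
$$
|X^k_{t_k}|\gtrsim(\lambda\,\omega_{f_k})^{-1/2}.
$$

*Proof.* Let $e$ be an edge of path $k$. For a diagonal atom, $\boldsymbol\xi_RE_e$ is a multiple of $E_e$. The other atoms come in pairs $R^\pm$ with a single $2\times2$ block $B^\pm$. There are three cases.

If $e$ is disjoint from the block, we again obtain a multiple of $E_e$.

If $e$ is the block, then $R^\pm$ are sources. They are conjugate under the sign change of one coordinate. So the diagonal entries cancel in $(\boldsymbol\xi_{R^+}+\boldsymbol\xi_{R^-})E_e$, which is a multiple of $E_e$.

Otherwise $e$ joins one vertex of the block to a vertex $c$ outside it. Let $e'$ join the other vertex of the block to $c$. On the span of $E_e$ and $E_{e'}$, the operator $\boldsymbol\xi_R$ acts as the matrix $h(B,R_{cc})$. Its off-diagonal entry is $B_{12}/\det(I+B/R_{cc})$. These entries cancel within the pair, unless the pair is a coupler with middle vertex $c=b$. In that case $e$ and $e'$ are consecutive edges of path $k$. With $\vartheta=\omega_{a'}/\omega_b\le1$, the two entries add up to
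$$
\sqrt{\omega_b\omega_{a'}}\Big(\frac1{2+7\vartheta/4}-\frac1{3+5\vartheta}\Big)\ge\frac1{30}\sqrt{\omega_e\omega_{e'}} .
$$

Thus the span of the path edges is invariant, and $\boldsymbol\xi$ acts on it as a positive definite tridiagonal matrix $\Theta$. By (2.3), $\frac12[E_{\{a,b\}}]_R^2\le\min(R_{aa},R_{bb})$, so $\Theta_{ee}\lesssim\omega_e$. Cramer's rule and Hadamard's inequality give
$$
|X^k_{t_k}|=\frac{\prod|\Theta_{ee'}|}{\det\Theta}\gtrsim\frac{\prod\sqrt{\omega_e\omega_{e'}}}{\prod_e\omega_e}=(\omega_{t_k}\omega_{f_k})^{-1/2},
$$
where the products in the numerators run over pairs of consecutive edges. ∎

**Lemma 4.2 (Interaction on the triangle).** *In at least one version, $\Lambda^2|\tau(X^3,X^1,X^2)|\gtrsim M$.*

*Proof.* Subtract the expressions (2.2) for the two versions. A term survives only if its three indices are the three vertices of the triangle. Path $k$ contains only the edge $t_k$ of the triangle, so by Lemma 4.1 exactly one term remains. We have
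$$
3g(1,1,2)+g(2,2,2)-g(1,1,1)-3g(1,2,2)=\tfrac43+\tfrac34-\tfrac38-\tfrac53=\tfrac1{24}.
$$
Since $g$ is homogeneous of degree one, the two values of $\tau(X^3,X^1,X^2)$ differ by
$$
\frac{\lambda}{24\bar m}\,\big|X^1_{t_1}X^2_{t_2}X^3_{t_3}\big|\gtrsim\lambda\,(\lambda\Lambda)^{-1}(\lambda\sqrt\Lambda)^{-1/2}=\frac M{\Lambda^2}.\qquad∎
$$

Fix such a version. Consider the ball
$$
\mathcal B=\Big\{z\in\mathbb R^{\bar m}:\ \sum_iz_i=0,\ |z|\le\mathtt c\,\Lambda^{1/4}/M\Big\}.
$$
For $z\in\mathcal B$, let $P_z$ give mass $1/\bar m+z_i\ge1/(2\bar m)$ to $S^{(i)}$. Write its barycenter as $Q_z=Q(X(z))$, and put $x(z)=X(z)_{oo'}$. Let $\Lambda_\rho=\sqrt\Lambda$ for $d_{\rm B}$ and $\Lambda_\rho=\Lambda$ for the Frobenius distance.

The next statement makes Table 1 precise. Its proof is in Appendix B.

**Proposition 4.3 (Properties of the example).** *For all large $\lambda$:*

1. *$\mathtt cI\preccurlyeq S^{(i)}\preccurlyeq\mathtt C\Lambda I$ for all $i$.*
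2. *For $z,z'\in\mathcal B$, we have $\|X(z)\|\lesssim\sqrt{\Lambda/\lambda}\,|z|$ and*
$$
|x(z)-x(z')|\lesssim\rho(Q_z,Q_{z'})/\Lambda_\rho\lesssim|x(z)-x(z')|+|z-z'| .
$$
3. *On $\mathcal B$, $\|\nabla^2x\|\lesssim M$ and $\|\nabla^3x\|\lesssim\Lambda^{-1/4}M^2$.*
4. *$\nabla x(0)=0$ and $\|\nabla^2x(0)\|\gtrsim M$.*

**Remark 4.4 (Consistency without a Gaussian regime).** Sample from $P_0$ with $\Lambda/\lambda\ll n\ll M^2$. By part 2, $\|Q_*^{-1/2}Q_nQ_*^{-1/2}-I\|\to0$ in probability. By parts 3 and 4, the empirical value of $nx/M$ converges along subsequences to a nonzero quadratic form in a nondegenerate Gaussian vector. Thus $\rho(Q_n,Q_*)/\Lambda_\rho$ has exact order $M/n$ in probability. The linear term is only $O_{\mathbb P}(n^{-1/2})$, so the central limit theorem understates the error by an unbounded factor.

## 5. Non-asymptotic lower bound

*Proof of Theorem 1.2.* Multiply the atoms by a constant so that their spectra lie in $[1,\mathtt C_0\Lambda]$. If $d>3m+1$, append a common identity block. These operations change all distances between barycenters by one constant factor, which we suppress.

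Take the largest $\lambda$ with $\mathtt C_0\Lambda\le K$ and $M\le\sqrt n$. It is large when $n$ and $K$ are, and
$$
M\asymp\min\{\sqrt n,\ K^{3/4-1/(2\varphi_m)}\}. \tag{5.1}
$$
Since $2\bar m\le9d\le L^2$, every $P_z$ with $z\in\mathcal B$ belongs to $\mathcal P(d,K,L)$.

Under $P_z$ the empirical measure is $P_{z+\Delta}$, where $\mathbb E|\Delta|^2\le1/n$. So $Q_n=Q_{z+\Delta}$, and with probability at least $0.99$ we have $|\Delta|\le10/\sqrt n\le10/M$.

*Two laws with different error scales.* Under $P_0$, Proposition 4.3 shows that with probability at least $0.99$,
$$
\rho(Q_n,Q_0)/\Lambda_\rho\le\mathtt C\big(M|\Delta|^2+|\Delta|\big)\le\mathtt C_1/\sqrt n .
$$

Choose a unit vector $v$ with $\sum_iv_i=0$ and $|\nabla^2x(0)v|\gtrsim M$. Let $z_1=tv/M$, where the constant $t\ge1$ is fixed below. If $\lambda$ is large in terms of $t$, the ball of radius $(t+10)/M$ lies in $\mathcal B$, and
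$$
|\nabla x(z_1)|\ge\mathtt ct-\mathtt Ct^2\Lambda^{-1/4}\gtrsim t .
$$
Under $P_{z_1}$, the variable $\sqrt n\langle\nabla x(z_1),\Delta\rangle/|\nabla x(z_1)|$ is a normalized sum of i.i.d. centred variables bounded by $2$. Their variance is at least $1/(2\bar m)$, because the coordinates of the gradient sum to zero. By the Berry–Esseen theorem, its modulus exceeds a positive constant with probability at least $0.99$. Hence, with probability at least $0.98$,
$$
\rho(Q_n,Q_{z_1})/\Lambda_\rho\gtrsim|\langle\nabla x(z_1),\Delta\rangle|-\mathtt CM|\Delta|^2\ge\frac{\mathtt ct-\mathtt C}{\sqrt n}.
$$
Fix $t$, depending only on $m$, so large that the left side exceeds $\mathtt C_1/\sqrt n$ on this event. Then $\|\Phi_{P_0}-\Phi_{P_{z_1}}\|_\infty\ge1/2$.

*Two laws that are hard to distinguish.* Cut the segment $[0,z_1]$ into $\lceil t\sqrt n/M\rceil$ equal pieces. By the triangle inequality, the endpoints $z,z'$ of one piece satisfy
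$$
|z-z'|\le n^{-1/2},\qquad\|\Phi_{P_z}-\Phi_{P_{z'}}\|_\infty\gtrsim M/\sqrt n .
$$
Also ${\rm KL}(P_z^{\otimes n},P_{z'}^{\otimes n})\le n\chi^2(P_z,P_{z'})\le2\bar m$. Any two laws satisfy $\int\min(dP,dP')\ge\frac12e^{-{\rm KL}(P,P')}$ [Tsybakov, 2009, Lemma 2.6]. Therefore every estimator obeys
$$
\mathbb E_z\|\hat\Phi-\Phi_{P_z}\|_\infty+\mathbb E_{z'}\|\hat\Phi-\Phi_{P_{z'}}\|_\infty\ge\tfrac12e^{-2\bar m}\|\Phi_{P_z}-\Phi_{P_{z'}}\|_\infty\gtrsim\frac M{\sqrt n}.
$$
The claim follows from (5.1). ∎

## Appendix A: Geometric bounds

*Proof of Lemma 2.1.* In the Frobenius case the distance equals $p_{\rm F}(X-Y)$. For $d_{\rm B}$, the Hessian of $d_{\rm B}^2(\cdot,S)$ at $Q$ in direction $H$ is $\int\operatorname{tr}\big((Q+tS^{-1})^{-1}H\big)^2d\mu$.

Suppose that $Q$ and $S$ lie between $(1-q)Q_*$ and $(1+q)Q_*$. Then $(Q+tS^{-1})^{-1}$ lies between $1-q$ and $(1-q)^{-1}$ times its value at $Q=S=Q_*$. For $H=Q(X)-Q(Y)$, the Hessian is therefore within factors $(1-q)^{\pm2}$ of $2p_{\rm B}(X-Y)^2$. Now take $S=Q(Y)$ and apply Taylor's formula at $Q=S$, where the function and its gradient vanish. ∎

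*Proof of Lemma 2.2.* (1) For a unit vector $v$, the variable $Y=v^*T_iv$ is centred and at least $-1$. So $\mathbb E|Y|\le2$. It is linear in $\zeta_i$, so $|Y|\le L(\mathbb EY^2)^{1/2}$. Hence $\mathbb EY^2\le2L(\mathbb EY^2)^{1/2}$, and $|Y|\le2L^2$.

(2) In an eigenbasis of $R$, Cauchy–Schwarz gives
$$
\langle R,X\rangle^2\le\operatorname{tr}R\sum_ar_aX_{aa}^2\le2\operatorname{tr}R\,[X]_R^2. \tag{A.1}
$$
Thus $\mathbb E\langle\boldsymbol J\zeta_i,\boldsymbol\xi X\rangle^2=\operatorname{Var}\langle R_i,X\rangle\le2dK[X]^2$. Summing over an orthonormal basis for the energy yields $\sigma^2\le2d^3K$.

(3) Let $v_i=\operatorname{tr}T_iQ_*T_i$. Since $\boldsymbol\xi\preccurlyeq\boldsymbol\xi_{Q_*}$, formula (2.2) gives
$$
\sigma^2\ge\mathbb E\langle R_i-Q_*,\boldsymbol\xi_{Q_*}^{-1}(R_i-Q_*)\rangle=2\,\mathbb Ev_i .
$$
Write $I=(I+T_i)-T_i$ and use $(I+T_i)Q_*(I+T_i)=S_i\succcurlyeq I$. This gives
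$$
Q_*\preccurlyeq2S_i+2T_iQ_*T_i\preccurlyeq2(1+v_i)S_i .
$$
By operator monotonicity, $R_i\succcurlyeq(2+2v_i)^{-1/2}Q_*$. Then (2.3) and Jensen's inequality yield
$$
[X]^2\ge2p_{\rm B}(X)^2/\sqrt{2+\sigma^2}\ge p_{\rm B}(X)^2/D .
$$

(4) We have $\ell_{\rm F}\ge2\ell_{\rm B}\ge\sqrt2\sigma$. By (1), also $\sigma^2=\mathbb E\langle Q_*^{1/2}(\boldsymbol J\zeta_i)Q_*^{1/2},T_i\rangle\lesssim\ell_{\rm F}$. Hence $\ell_{\rm F}\gtrsim\sigma D$, and the Frobenius case follows from (2.5). The other case follows from $\ell_{\rm B}\gtrsim\sigma$ and (2). ∎

*Proof of Lemma 2.3.* If $\lambda$ is bounded by a constant, then $\|X\|\lesssim s(X)$ and (2.4) suffices. Assume that $\lambda$ is large.

*Spectral projectors.* We have $Q_*^{1/2}\preccurlyeq R\preccurlyeq\mathtt CQ_*$. So $R$ has exactly $\operatorname{rank}\Pi$ eigenvalues at most $\mathtt C\lambda$, and its other eigenvalues are at least $\lambda^5$. Let $\Pi_R$ project onto the first group. Then
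$$
\lambda^5\|\Pi_R^\perp\Pi\|^2\le\|\Pi R\Pi\|\lesssim\lambda .
$$
The two projectors have equal rank, so $\|\Pi-\Pi_R\|=\|\Pi_R^\perp\Pi\|\lesssim\lambda^{-2}$.

*Diagonal blocks.* We claim that
$$
\|\Pi X\Pi\|_F+\|\Pi^\perp X\Pi^\perp\|_F\lesssim s(X). \tag{A.2}
$$
The second term is controlled by $[X]^2\ge[X]^2_{Q_*^{1/2}}\ge\frac12\lambda^5\|\Pi^\perp X\Pi^\perp\|_F^2$.

For the first term, put $U=\Pi X\Pi$ and $U_R=\Pi_RU\Pi_R$. The matrix $G=(\Pi_R+\frac12\Pi_R^\perp)U\Pi_R^\perp$ satisfies $G+G^*=U-U_R$. By (2.3),
$$
[U-U_R]_R\lesssim\|R^{1/2}\Pi\|\,\|U\|_F\,\|\Pi\Pi_R^\perp\|\lesssim\lambda^{-3/2}\|U\|_F .
$$
The matrix $\boldsymbol\xi_RU_R$ is supported on the range of $\Pi_R$ and has Frobenius norm $O(\lambda\|U\|_F)$. Since $\Pi(X-U)\Pi=0$, we also have $\|\Pi_R(X-U)\Pi_R\|_F\lesssim\lambda^{-2}\|X\|_F$. Therefore
$$
|\langle X-U,\boldsymbol\xi_RU\rangle|\lesssim\big(\lambda^{-3/2}[X-U]_R+\lambda^{-1}\|X\|_F\big)\|U\|_F .
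$$
Take expectations, and use $\|X\|_F\lesssim[X]$ and $[X-U]\lesssim\sqrt\lambda[X]$. This gives $|\langle X-U,\boldsymbol\xi U\rangle|\lesssim\lambda^{-1}[X]\|U\|_F$. Consequently,
$$
\tfrac12\|U\|_F^2\le[U]^2=\langle\boldsymbol\xi X,U\rangle-\langle X-U,\boldsymbol\xi U\rangle\lesssim s(X)\|U\|_F,
$$
which proves (A.2).

*Conclusion.* Split $X=X^{\rm d}+X^{\rm o}$ into its block-diagonal and off-diagonal parts with respect to $\Pi_R$. Split $V$ in the same way. The two parts are orthogonal for $[\cdot]_R$. By (A.2) and the bound on $\Pi-\Pi_R$, we have $\|X^{\rm d}\|\lesssim s(X)$ and $\|V^{\rm d}\|\lesssim s(V)$.

A product of three off-diagonal matrices has zero trace, and $N$ commutes with $\Pi_R$. Hence
$$
\tau_R(V,X,X)=\tau_R(V^{\rm d},X,X)+\tau_R(V^{\rm o},X^{\rm d},X)+\tau_R(V^{\rm o},X^{\rm o},X^{\rm d}).
$$
Apply (2.4) to each term, with the operator norm on the block-diagonal factor. ∎

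## Appendix B: Proof of Proposition 4.3

*Spectra.* Since $R_i\preccurlyeq\bar mQ_*$, the map $T=Q_*^{-1/2}R_iQ_*^{-1/2}$ has norm at most $\bar m$. So $S^{(i)}=TQ_*T\preccurlyeq\mathtt C\Lambda I$.

For the lower bound, it suffices to show that all entries of $R_i^{-1}Q_*^{1/2}$ are $O(1)$. At a coordinate $c$ outside a $2\times2$ block, this follows from $q_c\lesssim(R_i)_{cc}^2$, which holds also for the swap. The inverse of a source block is $O(1/\Lambda)$. For a coupler,
$$
(B^\pm)^{-1}=\frac13\begin{pmatrix}2/\omega_b&\mp(\omega_b\omega_{a'})^{-1/2}\\ \mp(\omega_b\omega_{a'})^{-1/2}&2/\omega_{a'}\end{pmatrix}.
$$
Its columns are multiplied by $\sqrt{q_a}$ and $\sqrt{q_{a'}}$. Now $q_a\lesssim\omega_b\omega_{a'}\le\omega_b^2$ by (4.1), and $q_{a'}\lesssim\omega_{a'}^2\le\omega_b\omega_{a'}$. This proves part 1.

*Norms.* The parity atoms and (2.2) give $[X]^2\gtrsim\sum_{a,b}\min(\omega_a,\omega_b)|X_{ab}|^2$. In particular,
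$$
\|X\|\lesssim\lambda^{-1/2}[X],\qquad|X_{oo'}|\lesssim\Lambda^{-1/4}[X]. \tag{B.1}
$$
On the other hand, $p_{\rm B}(X)^2\asymp\sum_{a,b}\min(q_a,q_b)|X_{ab}|^2$. The terms not involving $o$ are controlled by a parity atom. The terms not involving $o'$ are controlled by the swap. Together with $p_{\rm F}\lesssim\sqrt\Lambda\,p_{\rm B}$ and $q_o\asymp q_{o'}\asymp\Lambda$, this gives
$$
|X_{oo'}|\lesssim p_\rho(X)/\Lambda_\rho\lesssim|X_{oo'}|+\Lambda^{-1/2}[X]. \tag{B.2}
$$

*Uniform smoothness.* The matrix $X(z)$ solves $\sum_iw_iR_i(X)=Q_*$, where $w_i=1/\bar m+z_i$. Substitute $X=\sqrt\lambda\,Y$ and $z=\sqrt{\lambda/\Lambda}\,y$. By (2.1), the equation becomes
$$
Y=\boldsymbol\xi^{-1}\Big(\Lambda^{-1/2}\sum_iy_iR_i-\sqrt{\lambda/\Lambda}\sum_iy_i\boldsymbol\xi_{R_i}Y+\sum_{k\ge2}(-1)^k\lambda^{\frac{k-1}2}\sum_iw_i\int(N_iY)^kN_i\,d\mu\Big). \tag{B.3}
$$
Regard this as an equation for a real symmetric $Y$, measured in the energy norm. The terms on the right are bounded as follows:

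- By (A.1) and $\boldsymbol\xi_{R_i}\preccurlyeq\bar m\boldsymbol\xi$, the first term is $O(|y|)$.
- The second term is $O(|y|\,[Y])$.
- By (2.4) and (B.1), the $k$-linear maps in the series have norm at most $\mathtt C^k$.

So on a fixed ball around the origin, the right side has derivatives of each order bounded uniformly in $\lambda$. Its value and its $Y$-derivative vanish at the origin. The implicit function theorem gives a solution $Y(y)$ on $|y|\le\mathtt c$ whose first three derivatives are bounded uniformly in $\lambda$. Decreasing $\mathtt c$, we get $\|X\|\le1/2$ from (B.1), so this solution is the barycenter.

The ball $|y|\le\mathtt c$ is $\mathcal B$, because $\sqrt{\lambda/\Lambda}=\Lambda^{1/4}/M$. In the original variables, (B.1) gives
$$
[X(z)-X(z')]\lesssim\sqrt\Lambda\,|z-z'|,\qquad\|\nabla^jx\|\lesssim\Lambda^{-1/4}\lambda^{1/2}(\Lambda/\lambda)^{j/2}\quad(j=2,3).
$$
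The second bound is part 3. The first, together with (B.1), (B.2) and Lemma 2.1, gives part 2.

*Derivatives at zero.* We have $x(z)=\frac12\langle X^3,\boldsymbol\xi X(z)\rangle$. Its linear part is $\frac12\sum_iz_i\langle X^3,R_i\rangle$. By Lemma 4.1, $X^3$ is supported on the edges of the third path, and every atom vanishes at those positions. Hence $\nabla x(0)=0$.

For $k=1,2$, let $z^k$ have entries $\pm1$ at the sources $\Omega\pm\frac\Lambda2E_{f_k}$ and zeros elsewhere. Let $\partial_k$ denote the derivative at zero in direction $z^k$. Then $\partial_kX=\Lambda X^k$. Differentiating the equation twice gives
$$
\partial_1\partial_2x=\Lambda^2\tau(X^3,X^1,X^2)-\frac12\sum_i\big\langle X^3,\boldsymbol\xi_{R_i}(z^1_i\,\partial_2X+z^2_i\,\partial_1X)\big\rangle .
$$
Here we used the symmetry of $\tau$ on real symmetric matrices.

We know that $[\partial_kX]\lesssim\sqrt\Lambda$. Also $[X^3]^2=2X^3_{oo'}$, so $[X^3]\lesssim\Lambda^{-1/4}$ by (B.1). The last sum is therefore $O(\Lambda^{1/4})=o(M)$. By Lemma 4.2, $|\partial_1\partial_2x|\gtrsim M$, which proves part 4. ∎
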